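# Instance-Optimal Mistake and Movement Bounds for Minimum Description Length Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case behavior of MDL-PA, the online compression-based classifier of Hurwitz, Raff and Nicholas. Their analysis assumes realizability, and its mistake bound is inversely proportional to a slack parameter $\delta$. For the same algorithm, without either assumption, we compute the worst-case movement of each class model exactly. We also give an explicit quantity that determines the worst-case number of mistakes on each class up to an absolute constant, provided no initial code length is very short. As consequences, the dependence on the slack improves from $1/\delta$ to an optimal $\log(1/\delta)$, mistakes remain finite at zero slack, and the exact threshold for finitely many mistakes lies strictly beyond realizability. A further bound covers drifting references and changing labels.

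## 1 Introduction

A lossless code can shorten one description only by lengthening others. This matters for classification under the Minimum Description Length (MDL) principle [12], where each class has a code and a sample goes to the class that describes it most briefly. Hurwitz, Raff and Nicholas [8] made this rule into an online learner, *MDL-PA*. When the true class fails to win by a code-length margin $\rho$, its model gives the sample just enough extra probability to do so. That probability comes from all other samples, so one correction can undo earlier ones.

The analysis in [8] controls this effect with fixed reference models. It bounds the total KL movement by an initial potential $\Phi_1$. If the references exceed all their constraints by $\delta>0$, it also bounds the mistakes by $\Phi_1/(\delta\rho)$. It gives no mistake bound at $\delta=0$, no guarantee without references, and no lower bound. We therefore ask: *for given priors and given labeled instances, how far can MDL-PA move, and how many mistakes can it make?* Our answer rests on a conservation law. The total probability that a class model is missing on its own instances depends only on how much it has been renormalized, whatever the order of the stream.

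We make three contributions. **(1)** We find the exact worst-case movement of each class model, in KL divergence and in code length, without realizability (Theorem 1). Both bounds of [8] follow. **(2)** We prove matching upper and lower mistake bounds for each individual problem (Theorem 2). We also obtain a slack-free bound, the exact threshold for finitely many mistakes, and a closed form for shared priors (Corollaries 1 and 2). **(3)** We bound movement and mistakes when references drift and labels change (Theorem 3).

We review earlier work in §2, derive the conservation law and the movement theorem in §3, analyze mistakes in §4, treat drift in §5, and conclude in §6.

## 2 Background and related work

**MDL-PA** Compression-based learning is surveyed in [9]. We study the exact algorithm of [8]. Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, let there be $K\ge2$ classes, and fix $\rho>0$. Class $y$ has a distribution $P_t^y$ on $\mathcal X$, starting from a full-support prior $P_1^y$. Logarithms are natural and $u_+=\max\{u,0\}$. On input $x_t$ the learner predicts a class maximizing $P_t^y(x_t)$. Given the label $y_t$, put

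$$p_t=P_t^{y_t}(x_t),\qquad q_t=\max_{j\ne y_t}P_t^j(x_t),\qquad a_t=e^\rho q_t,\qquad \gamma_t=\log(p_t/q_t).$$

If $p_t<a_t$, the true-class model becomes

$$P_{t+1}^{y_t}(x_t)=a_t,\qquad P_{t+1}^{y_t}(x)=\frac{1-a_t}{1-p_t}\,P_t^{y_t}(x)\quad(x\ne x_t).\tag{1}$$

Nothing else changes. The update is well defined when the target $a_t$ is below 1.

Assumption 1 of [8] has three parts: each instance has one label, $\max_{j,x}P_1^j(x)<e^{-\rho}$, and there are distributions $R^y$ with $R^y(x)\ge e^\rho\max_{j\ne y}P_1^j(x)+\delta$ on every pair $(x,y)$ in the stream. We call the last part *realizability with slack $\delta$*. Write $\Phi_1=\sum_yD_{\rm KL}(R^y\|P_1^y)$. Theorem 2 of [8] states that $\sum_tD_{\rm KL}(P^{y_t}_{t+1}\|P^{y_t}_t)\le\Phi_1$, and Corollary 1 there gives at most $\Phi_1/(\delta\rho)$ mistakes. We know of no other guarantees for this algorithm.

**Projections in online learning** Passive-Aggressive learning [4] uses Euclidean projections, whereas (1) is an information projection [5]. Projection onto coordinate lower bounds has a known water-filling form [7, 13], which reappears below as $\max\{b,e^{-s}\pi\}$. Theorem 1(iii) is a weak-duality argument, in the spirit of [14]. Finite trajectory length for arbitrarily ordered Euclidean projections is known for regular families of subspaces [6] and for polyhedral cones [1].

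**Paging and body chasing** A class model resembles a fractional cache of capacity one. Entropic projections give competitive algorithms for paging [3] and for chasing positive bodies, where [2] obtains ratio $O(\epsilon^{-1}\log(d/\epsilon))$ for constraint sparsity $d$ and capacity augmentation $\epsilon$. Those results concern the movement of different update rules and do not count margin failures. In §5 we borrow resource augmentation from [15], together with a fractional version of the usual paging potential that counts pages held by the algorithm but not by its comparator [11].

## 3 Model movement without realizability

A *pool* is a family of disjoint sets $S_1,\dots,S_K\subseteq\mathcal X$. A stream is *over the pool* if $x_t\in S_{y_t}$ for all $t$. Every label-consistent stream is over some pool. In §3 and §4 we retain only the prior condition $\max_{j,x}P_1^j(x)<e^{-\rho}$.

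Fix a class $y$ with $S_y\neq\emptyset$, and write $S=S_y$, $n=|S|$, $P_t=P_t^y$ and $\pi=P_1^y$. Upper bounds for the whole learner follow by summing over classes. The *demand* of an instance is

$$b(x)=e^\rho\max_{j\ne y}P_1^j(x)\quad(x\in S),\qquad b(x)=0\quad(x\notin S).$$

For any function $f$ write $f(A)=\sum_{x\in A}f(x)$. Set

$$B=b(S),\qquad \sigma=1-B,\qquad \theta=1-e^{-\rho},\qquad h=\max_{x\in S}\log\frac1{1-b(x)}.$$

Realizability of this class with slack $\delta$ is equivalent to $\sigma\ge n\delta$. We allow $\sigma$ to have either sign.

The *clock* starts at $s_1=0$. It advances by $\log\frac{1-p_t}{1-a_t}$ when class $y$ is updated, and otherwise stays put. The *deficit* of $x$ is $d_t(x)=(b(x)-P_t(x))_+$. For $s\ge0$ define

$$G(s)=\sum_{x\in\mathcal X}\max\{b(x),e^{-s}\pi(x)\}-1 .$$

This function is nonincreasing and 1-Lipschitz, with $G(0)\ge0$ and

$$-\sigma\le G(s)\le e^{-s}-\sigma.\tag{2}$$

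**Lemma 1** (Decay and spacing). *On any stream with well-defined updates:*

*(i) For $t\le t'$, $P_{t'}(x)\ge e^{-(s_{t'}-s_t)}P_t(x)$. Equality holds if class $y$ is not updated at $x$ in rounds $t,\dots,t'-1$.*

*(ii) Suppose rounds $t<t'$ both present $(x,y)$, $x$ has no other label in between, and $\gamma_{t'}\le0$. Then $s_{t'}-s_{t+1}\ge\rho$.*

**Lemma 2** (Conservation of deficit). *On any stream over the pool, all updates are well defined and $a_t\le b(x_t)$ whenever $y_t=y$. Moreover, for all $t$ and $x$,*

$$\max\{b(x),P_t(x)\}=\max\{b(x),e^{-s_t}\pi(x)\},\qquad d_t(S)=G(s_t).\tag{3}$$

Both lemmas are proved in Appendix A.1.

Besides total variation and KL divergence, we measure movement in code length:

$$\Lambda_t=\max_x\log\frac{P_{t+1}(x)}{P_t(x)}-\min_x\log\frac{P_{t+1}(x)}{P_t(x)}.$$

On a class-$y$ update, $\Lambda_t=\rho-\gamma_t+s_{t+1}-s_t$, so it dominates the hinge loss $(\rho-\gamma_t)_+$.

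Let $s^*=\inf\{s\ge0:G(s)\le0\}$, with $\inf\emptyset=\infty$. Put $\lambda_s(x)=(s+\log\frac{b(x)}{\pi(x)})_+$ on $S$ and $\lambda_s(x)=0$ elsewhere, and define

$$H(s)=\sum_x\lambda_s(x),\qquad J(s)=\sum_xb(x)\lambda_s(x)-s-G(s).$$

Differentiation gives $J'=G$ away from finitely many points. Thus $H$ and $J$ are nondecreasing up to $s^*$, and we read their values at $\infty$ as limits.

**Theorem 1** (Exact worst-case movement).

*(i) Every stream over the pool satisfies*

$$\sum_{t\le T}\mathrm{TV}(P_{t+1},P_t)\le s_{T+1}\le s^*,\qquad \sum_{t\le T}\Lambda_t\le H(s_{T+1}),\qquad \sum_{t\le T}D_{\rm KL}(P_{t+1}\|P_t)\le J(s_{T+1}).$$

*(ii) On the stream that cycles through $S$, the last two sums tend to $H(s^*)$ and $J(s^*)$. These are therefore the exact worst-case values.*

*(iii) If a distribution $R$ satisfies $R\ge b+\delta$ on $S$, with $\delta\ge0$, then $J(s)+\delta H(s)\le D_{\rm KL}(R\|\pi)$ for all $s\ge0$.*

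*(iv) $J(s^*)$ is finite if and only if $\sigma\ge0$. If $\sigma>0$, then $s^*\le\log(1/\sigma)$.*

The proof is in Appendix A.2.

### 3.1 Comparison with the potential-based analysis

Parts (i) and (iii), summed over classes, recover Theorem 2 of [8]. They also recover its Corollary 1, because a mistake has $\Lambda_t\ge\rho$ and $J(s_{T+1})\ge0$.

When $s^*$ is finite, $J(s^*)=D_{\rm KL}(R^*\|\pi)$ for the distribution $R^*=\max\{b,e^{-s^*}\pi\}$. So for a single class with its best reference, the KL bound of [8] is already exact. The gains are in the other two measures of movement, in the range of validity, and in the mistakes. Table 1 summarizes them.

Table 1: Guarantees for one class with $n$ instances, where $\Phi=D_{\rm KL}(R\|\pi)$.

| | Stated in [8] | This work |
|---|---|---|
| KL movement | $\le\Phi$, if realizable | worst case $J(s^*)$, for every pool |
| Code-length movement | none | worst case $H(s^*)$, for every pool |
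| Total variation, $\delta>0$ | none | $\le\log\frac1{n\delta}$ |
| Mistakes, $\delta>0$ | $\le\frac{\Phi}{\delta\rho}$ | $\le\min\{\frac\Phi{\delta\rho},\ n+\frac n\rho\log\frac1{n\delta}\}$ |
| Bounded mistakes ($S\ne\mathcal X$) | if $B<1$ | iff $B<1+\theta\min_Sb$ |
| Mistake lower bound | none | for every pool and prior |

## 4 Theoretical analysis of mistakes

Let $M$ count the class-$y$ rounds with $\gamma_t<0$, and let $\overline M$ count those with $\gamma_t\le0$. Under any tie-breaking rule, the number of mistakes on class $y$ lies between them.

A mistake on $x$ has two prerequisites. The deficit of $x$ must reach $\theta b(x)$, and the clock must have used up its initial margin

$$r(x)=\Big(\rho+\log\frac{\pi(x)}{b(x)}\Big)_+ .$$

By Lemma 2, all instances share the deficit budget $G$. The next definition counts how many fit.

**Definition 1** (Mistake capacity). *For $k=0,1,\dots$ let $W_k=[k\rho/2,(k+1)\rho/2)$ and $r_k(x)=\max\{r(x),k\rho/2\}$. A set $A\subseteq S$ is $k$-feasible if $r_k(x)\in W_k$ for all $x\in A$ and*

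$$\theta\,b(C)<G\Big(\min_{x\in C}r_k(x)\Big)\qquad\text{for every nonempty }C\subseteq A.\tag{4}$$

*Let $N_k$ be the largest size of a $k$-feasible set, and put $N=\sum_kN_k$. Define $\overline N$ in the same way with $\le$ in (4).*

The capacity depends only on the pool, the priors and $\rho$. The two versions agree unless some comparison in (4) is an equality. Computing $N_k$ is Moore's problem [10] of maximizing the number of on-time jobs on one machine, with processing times $\theta b(x)$ and deadlines $G(r_k(x))$.

**Theorem 2** (Instance-optimal mistake bound). *For every pool, with the supremum over all finite streams over it,*

$$\frac{N}{192\,(1+h/\rho)}\ \le\ \sup M\ \le\ 2N,\qquad\text{and}\qquad \sup\overline M\le2\overline N.$$

*The values may be infinite.*

If all initial code lengths $-\log P_1^j(x)$ are at least $\rho+\log(1/\theta)$, then $b\le\theta$ and $h\le\rho$. The two sides then differ by an absolute constant. For margins of one bit or more, it suffices that code lengths exceed the margin by one bit.

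*Proof of the upper bounds.* Fix $k$. Let $t_1<\dots<t_m$ be the class-$y$ rounds with $\gamma_t<0$ and $s_t\in W_k$, and let $u_i=x_{t_i}$. The $u_i$ are distinct by Lemma 1(ii). Lemmas 1(i) and 2 give

$$e^{-s_{t_i}}\pi(u_i)\le P_{t_i}(u_i)<q_{t_i}\le e^{-\rho}b(u_i).$$

Hence $r_k(u_i)\le s_{t_i}$, so $r_k(u_i)\in W_k$. Also $d_{t_i}(u_i)>\theta b(u_i)$.

For $j>i$, Lemma 1(i) gives $P_{t_i}(u_j)\le e^{\rho/2}P_{t_j}(u_j)\le e^{-\rho/2}b(u_j)$. Since $1-e^{-\rho/2}\ge\theta/2$, conservation yields

$$\theta b(u_i)+\frac\theta2\sum_{j>i}b(u_j)<G(s_{t_i})\le G(r_k(u_i)).\tag{5}$$

Distribute $u_m,u_{m-1},\dots,u_1$, in this order, between two sets, always choosing a set of least current demand. Let $C$ be a nonempty subset of either set, and let $i$ be its smallest index. By the choice made for $u_i$, we have $b(C)\le b(u_i)+\frac12\sum_{j>i}b(u_j)$. Thus (5) and monotonicity of $G$ give (4). Both sets are $k$-feasible, so $m\le2N_k$.

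Summing over $k$ proves $M\le2N$. The same argument with weak inequalities proves $\overline M\le2\overline N$. □

The lower bound is proved in Appendix A.3.

**Corollary 1** (Slack-free bound and exact threshold). *Let $b_{\min}=\min_{x\in S}b(x)$. If $B<1+\theta b_{\min}$, every stream over the pool has*

$$\overline M\le\sum_{x\in S}\Big(1+\frac1\rho\log\frac1{\sigma+\theta b(x)}\Big).\tag{6}$$

*If $B\ge1+\theta b_{\min}$ and $S\ne\mathcal X$, then $\sup M=\infty$.*

The proof is in Appendix A.4.

With slack $\delta>0$ we have $\sigma\ge n\delta$, so (6) is at most $n+\frac n\rho\log\frac1{n\delta}$. With zero slack it is still at most

$$\frac1\rho\sum_{x\in S}\Big(L(x)+\log\frac1\theta\Big),$$

where $L(x)$ is the shortest initial code length of $x$ under a competing class. Each distinct instance therefore costs about its description length divided by the margin.

**Corollary 2** (Shared prior). *Suppose all classes have the same prior and $\sigma\ge0$. Let $B_i$ be the sum of the $i$ smallest demands in $S$, and let $\tau_i=\log\frac{\sigma+\theta B}{\sigma+\theta B_i}$. Then*

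$$N=\sum_{i=1}^n\Big\lceil\frac{2\tau_i}\rho\Big\rceil,\qquad \overline N=\sum_{i=1}^n\Big(1+\Big\lfloor\frac{2\tau_i}\rho\Big\rfloor\Big).$$

*For the uniform prior, $\overline M\le2n+4n/\rho$ regardless of the slack. If every class has $\sigma\ge0$, one stream attains at least half the sum over classes of $\sup M$.*

The proof is in Appendix A.5.

**The earlier bound can be quadratically loose.** Take $\rho=1$, the uniform prior on $\lceil en\rceil$ points, and a stream containing $n$ instances of one class. Then $B\ge1/2$ and $0<\sigma<1/(en)$, so any admissible slack has $\delta<1/(en^2)$. Every reference has $R(S)\ge B$, while $\pi(S)=B/e$. Data processing gives

$$\Phi_1\ge B+(1-B)\log\frac{1-B}{1-B/e}\ge \frac Be.$$

Hence $\Phi_1/(\delta\rho)\ge n^2/2$ for every reference. Corollary 2 gives $6n$.

**The logarithm of the slack is necessary.** Take an even $n\ge2/\theta$ and $0<\sigma\le\theta^2/4$. Choose a shared prior so that half of $S$ divides demand $\sigma$ equally and the other half divides demand $1-2\sigma$ equally. Spread the remaining prior mass thinly outside $S$. This class is realizable with $\delta=\sigma/n$, and $h\le\rho$. For $i\le n/2$ we have $\tau_i\ge\log\frac\theta{2\sigma}\ge\frac12\log\frac1\sigma$. Theorem 2 and Corollary 2 give

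$$\sup M\ge\frac n{768\,\rho}\log\frac1{n\delta}.$$

## 5 Drifting references and changing labels

We now drop the pool. A stream may have large total demand, as long as the instances in use at any one time fit with room to spare.

**Theorem 3** (Tracking). *Consider any stream of length $T$ with well-defined updates, and let $0<\eta\le1$. Let $R_1,\dots,R_T$ be nonnegative functions on $\mathcal X$, each with total mass at most $1-\eta$ and support of size at most $w$. Suppose $R_t(x_t)\ge a_t$ whenever class $y$ is updated. With $R_0=0$, put*

$$v_t=\sum_x(R_t(x)-R_{t+1}(x))_+,\qquad I=\sum_{t\le T}|\operatorname{supp}R_t\setminus\operatorname{supp}R_{t-1}|.$$

*Let $F$ count the class-$y$ rounds whose instance last appeared with a different label. Then*

$$\sum_{t\le T}\mathrm{TV}(P_{t+1},P_t)\le s_{T+1}\le\log\frac1\eta+\sum_{t<T}\log\Big(1+\frac{v_t}\eta\Big),\qquad \overline M\le I+F+\frac{w\,s_{T+1}}\rho .$$

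*Moreover, if the label of $x_t$ has changed $f_t$ times up to and including round $t$, then $a_t\le e^{\rho(1+f_t)}\max_jP_1^j(x_t)$.*

The proof is in Appendix A.6.

The last inequality gives sufficient conditions, in terms of the stream and the priors alone, both for well-defined updates and for $R_t(x_t)\ge a_t$. On a label-consistent stream it suffices that $R_t(x_t)\ge b(x_t)$. The learner needs no restarts and no knowledge of the drift.

## 6 Conclusion

The deficit of an MDL-PA class model is a fixed function of its accumulated renormalization. This identity gives the exact worst-case movement and reduces the worst-case mistake count to a scheduling problem. Realizability is exactly the condition for bounded KL movement. Bounded mistakes require strictly less, and slack affects them only logarithmically.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A class-$y$ update raises the presented coordinate and multiplies all others by $e^{-(s_{t+1}-s_t)}$. This proves (i).

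For (ii), $P_{t+1}(x)\ge e^\rho q_t$ whether or not round $t$ updates. No competing model is raised at $x$ between the two rounds, so $q_{t'}\le q_t$. By (i), $0\ge\gamma_{t'}\ge\rho-(s_{t'}-s_{t+1})$. □

*Proof of Lemma 2.* The first assertion is Lemma 2 of [8]. A competing model is never raised at $x_t$, so by induction $a_t\le e^\rho\max_{j\neq y_t}P_1^j(x_t)<1$.

If class $y$ has not yet been updated at $x$, then $P_t(x)=e^{-s_t}\pi(x)$. Otherwise its last update at $x$ set the value to at most $b(x)$, and so $e^{-s_t}\pi(x)\le P_t(x)\le b(x)$. The first identity in (3) holds in both cases. Summing it over $x$ and subtracting $\sum_xP_t(x)=1$ gives the second. □

### A.2 Proof of Theorem 1

*Proof.* Write $\Delta_t=s_{t+1}-s_t$.

**(i)** On a class-$y$ update, $\mathrm{TV}(P_{t+1},P_t)=a_t-p_t\le1-e^{-\Delta_t}\le\Delta_t$. Summing gives the first inequality.

Suppose $s^*<\infty$. Then $G(s^*)=0$, so $R^*=\max\{b,e^{-s^*}\pi\}$ is a full-support distribution. If $s_t\le s^*<s_{t+1}$, then $P_{t+1}(x_t)\le b(x_t)\le R^*(x_t)$. For every other $x$, (3) gives

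$$P_{t+1}(x)\le\max\{e^{-\Delta_t}b(x),e^{-s_{t+1}}\pi(x)\}<R^*(x).$$

Since $|\mathcal X|\ge2$, this contradicts normalization. So the clock never exceeds $s^*$.

Let $\mu_t(x)=s_t+\log(P_t(x)/\pi(x))$, which starts at zero. A class-$y$ update adds $\Lambda_t$ to $\mu_t(x_t)$ and leaves the other coordinates unchanged. On such a round,

$$D_{\rm KL}(P_{t+1}\|P_t)=a_t\log\frac{a_t}{p_t}-(1-a_t)\Delta_t=a_t\Lambda_t-\Delta_t\le b(x_t)\Lambda_t-\Delta_t .$$

For $x\in S$ put $z_t(x)=\min\{1,P_t(x)/b(x)\}$. By (3), $\mu_t=\lambda_{s_t}+\log z_t$ on $S$, and $G(s_t)=\sum_{x\in S}b(x)(1-z_t(x))$. Writing $s=s_{T+1}$ and $z=z_{T+1}$, we obtain

$$\sum_{t\le T}\Lambda_t=H(s)+\sum_{x\in S}\log z(x),\tag{7}$$

$$\sum_{t\le T}D_{\rm KL}(P_{t+1}\|P_t)\le\sum_{x\in S}b(x)\mu_{T+1}(x)-s=J(s)-\sum_{x\in S}b(x)\big(z(x)-1-\log z(x)\big).\tag{8}$$

Since $\log z\le z-1\le0$, part (i) follows.

**(ii)** On the cyclic stream no competitor changes, so $a_t=b(x_t)$ and (8) is an equality. For $t>n$, every $x\in S$ was presented in the preceding $n$ rounds. Lemma 1(i) gives $z_t(x)\ge e^{-(s_t-s_{t-n})}\ge e^{-nh}$.

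If the clock converges, then $z_t\to1$ and $G(s_t)\to0$. Its limit is therefore $s^*$, and (7) and (8) give the claim.

If the clock diverges, then $s^*=\infty$, and $\sigma\le0$ by (2). The correction terms in (7) and (8) are bounded, so (7) tends to $H(\infty)=\infty$. When $\sigma=0$, (2) gives $G(s_t)\to0$, hence $z_t\to1$, and (8) tends to $J(\infty)$. When $\sigma<0$, we have $J'\ge-\sigma>0$, and (8) tends to $J(\infty)=\infty$.

**(iii)** Let $Q=\pi e^{\lambda_s-s}=\max\{b,e^{-s}\pi\}$. Summing $R\log(R/Q)\ge R-Q$ over $\mathcal X$ gives

$$D_{\rm KL}(R\|\pi)\ge\sum_xR(x)\lambda_s(x)-s-G(s)\ge J(s)+\delta H(s).$$

**(iv)** If $\sigma\ge0$, some distribution dominates $b$, and (iii) bounds $J$. If $\sigma<0$, then $s^*=\infty$ and $J'\ge-\sigma$, so $J(s^*)=\infty$. If $\sigma>0$, then (2) gives $G(\log(1/\sigma))\le0$. □

### A.3 Proof of the lower bound in Theorem 2

*Proof.* We present only instances of class $y$, so the target of $x$ is always $b(x)$. Write $P$, $d$ and $s$ for the current model, deficit and clock. Call $x\in S$ *wrong* if $P(x)<e^{-\rho}b(x)$, equivalently if $d(x)>\theta b(x)$. Presenting a wrong instance adds one to $M$. Presenting any $x\in S$ advances the clock by

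$$\log\Big(1+\frac{d(x)}{1-b(x)}\Big)\in\big[\log(1+d(x)),\,h\big].\tag{9}$$

The plan is to withhold a feasible set while other instances advance the clock, until each withheld instance becomes wrong.

**Step 1: large demand.** Suppose $B>1+\theta b_{\min}$, and fix $x$ with $b(x)=b_{\min}$. While $x$ is not wrong, (2) and (3) give $d(S\setminus\{x\})\ge B-1-\theta b_{\min}>0$. Repeatedly present an instance of largest deficit in $S\setminus\{x\}$. By (9), each presentation advances the clock by at least a fixed positive amount, so $x$ eventually becomes wrong. Present $x$ and repeat. This gives $\sup M=\infty$. From now on we may assume $B\le2$.

**Step 2: discarding early windows.** Let $g=G(0)=d_1(S)$ and $k_0=\lfloor(g/\rho-2)_+\rfloor$, so that

$$g<(k_0+3)\rho.\tag{10}$$

If $k<2k_0$ and $s\in W_k$, then $s<k_0\rho\le g-2\rho$. Since $G$ is 1-Lipschitz, $G(s)>2\rho>\theta B$. For these $k$, condition (4) is automatic and $N_k=|\{x\in S:r(x)<(k+1)\rho/2\}|$, which is nondecreasing in $k$. Hence $\sum_{k<k_0}N_k\le\sum_{k_0\le k<2k_0}N_k$, and $\sum_{k\ge k_0}N_k\ge N/2$.

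**Step 3: choosing instances and windows.** Give $x\in S$ the weight $2b(x)+4d_1(x)/g$, omitting the second term if $g=0$. The total weight is at most 8. Starting from singletons, merge two groups whenever their combined weight is at most 1. At the end, at most one group has weight at most $1/2$, so there are at most 16 groups. Each group $V$ is a singleton or satisfies

$$b(V)\le\tfrac12,\qquad d_1(V)\le g/4.\tag{11}$$

Let $A_k$ be a largest $k$-feasible set, and let $m=\lceil5+4h/\rho\rceil\le6(1+h/\rho)$. By pigeonhole there are a group $V$ and a set $\mathcal Q$ of indices $k\ge k_0$, all congruent modulo $m$, with

$$\sum_{k\in\mathcal Q}|A_k\cap V|\ge\frac N{32m}.\tag{12}$$

This also holds when $N=\infty$. Remove from $\mathcal Q$ every index with $A_k\cap V=\emptyset$.

**Step 4: bursts.** Call a state *calm* if no member of $V$ is wrong. A *burst* presents wrong members of $V$ until the state is calm. If $V$ is a singleton, a burst has at most one round and advances the clock by at most $h$.

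Otherwise, consider any finite initial part of a burst. Let it start at $P$, end at $P'$, advance the clock by $\Delta$, and present exactly the instances $U\subseteq V$. We have $P'=e^{-\Delta}P$ off $U$ and $P'\le b$ on $U$. By (11),

$$e^\Delta=\frac{1-P(U)}{1-P'(U)}\le1+\frac{b(U)-P(U)}{1-b(U)}\le1+2d(V),$$

where $d$ is the deficit at the start. So $\Delta\le2d(V)$. By Lemma 1(ii), each instance can recur only finitely often within this advance, so the burst ends.

In either case, a burst from the initial state ends at clock at most $\max\{h,g/2\}$.

A *move* starts at a calm state, presents one instance, and then performs a burst. After the single presentation, $P\ge e^{-\rho-h}b$ on $V$. If $V$ is not a singleton, this gives $d(V)\le(\rho+h)/2$. Thus in both cases a move advances the clock by at most $\ell:=\rho+2h$.

**Step 5: the stream.** Run one phase for each $k\in\mathcal Q$, in increasing order. Phase $k$ begins with $C=A_k\cap V$, and an instance leaves $C$ when it is presented in a burst. The first phase opens with a burst from the initial state. While $C\ne\emptyset$, make a move whose first instance has largest deficit in $S\setminus C$. The phase ends at the first calm state with $C=\emptyset$.

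We show by induction that phase $k$ is well defined, is finite, and ends at clock at most $(k+1)\rho/2+\ell$.

Consider a calm state of the phase with clock $s$ and $C\ne\emptyset$. No $x\in C$ has been presented in this phase. In the first phase, therefore, $P(x)=e^{-s}\pi(x)$. A later phase starts at a clock $s'\le(k-m+1)\rho/2+\ell\le k\rho/2-\rho$, and Lemmas 1(i) and 2 give

$$P(x)\le\max\{e^{-(s-s')}b(x),\ e^{-s}\pi(x)\}.$$

In either case, $s>r_k(x)$ would make $x$ wrong. As the state is calm,

$$s\le\min_{x\in C}r_k(x)<(k+1)\rho/2.\tag{13}$$

Calmness also gives $d(C)\le\theta b(C)$. By (3), (13) and (4),

$$d(S\setminus C)=G(s)-d(C)\ge G\Big(\min_{x\in C}r_k(x)\Big)-\theta b(C)\ge\varepsilon_k>0,$$

where $\varepsilon_k$ is the smallest gap in (4) over the nonempty subsets of $A_k$. The next move thus exists, and by (9) it advances the clock by at least $\log(1+\varepsilon_k/n)$. By (13), the phase has finitely many moves.

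If the phase ends with a move, (13) bounds its final clock by $(k+1)\rho/2+\ell$. If it ends with the opening burst, the final clock is at most $\max\{h,g/2\}$, which obeys the same bound by (10). This completes the induction.

Phase $k$ presents every member of $A_k\cap V$ while it is wrong. By (12), $\sup M\ge N/(32m)\ge N/(192(1+h/\rho))$. □

### A.4 Proof of Corollary 1

*Proof.* If round $t$ presents $x\in S$ and $\gamma_t\le0$, then Lemma 2 and (2) give

$$\theta b(x)\le d_t(x)\le G(s_t)\le e^{-s_t}-\sigma.$$

Here $0<\sigma+\theta b(x)\le1$, so $0\le s_t\le\log\frac1{\sigma+\theta b(x)}$. By Lemma 1(ii), such rounds for the same $x$ are at least $\rho$ apart on the clock. This proves (6).

If $S\ne\mathcal X$, then $G(s)>B-1$ for every $s$. When $B-1\ge\theta b_{\min}$, an instance of least demand forms a $k$-feasible singleton for all large $k$. So $N=\infty$, and Theorem 2 applies. □

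### A.5 Proof of Corollary 2

*Proof.* With a shared prior, $b=e^\rho\pi$ and $r=0$ on $S$, and

$$G(s)=B+e^{-s}(1-e^{-\rho}B)-1=e^{-s}(\sigma+\theta B)-\sigma.$$

A $k$-feasible set of size $i$ exists exactly when $\theta B_i<G(k\rho/2)$, that is, when $k\rho/2<\tau_i$. Counting the pairs $(i,k)$ gives $N$, and the weak inequality gives $\overline N$.

For the uniform prior, $\tau_i\le\log(n/i)$, so $\sum_i\tau_i\le\log(n^n/n!)\le n$. Theorem 2 then gives $\overline M\le2n+4n/\rho$.

For the last claim, each per-class supremum is finite by Corollary 1, so a finite stream attains it. It remains to combine these streams. Choose a class $j$ of smallest supremum and never present it. Its model stays equal to the shared prior, so every other class sees exactly its demands as targets. Streams that each present only one class can therefore be concatenated without changing their mistake counts. Here, as in Appendix A.3, the per-class supremum in the last claim is taken over streams presenting only that class. Omitting $j$ loses at most half of the sum. In particular, since Appendix A.3 uses only such streams, the worst-case total over all classes lies between $\sum_yN^{(y)}/(384(1+h^{(y)}/\rho))$ and $2\sum_yN^{(y)}$, where superscripts indicate the class. □

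### A.6 Proof of Theorem 3

*Proof.* Let $E(P,R)=\sum_x(P(x)-R(x))_+$. For every distribution $P$ we have $\eta\le E(P,R_t)\le1$.

After a class-$y$ update, the presented coordinate has no excess over $R_t$. Every other coordinate satisfies $(e^{-\Delta_t}P_t(x)-R_t(x))_+\le e^{-\Delta_t}(P_t(x)-R_t(x))_+$, where $\Delta_t=s_{t+1}-s_t$. So on every round,

$$E(P_{t+1},R_t)\le e^{-\Delta_t}E(P_t,R_t).$$

Changing the reference gives

$$E(P_{t+1},R_{t+1})\le E(P_{t+1},R_t)+v_t\le(1+v_t/\eta)\,E(P_{t+1},R_t).$$

Together these yield $\eta\le e^{-s_{T+1}}\prod_{t<T}(1+v_t/\eta)$, which is the clock bound. Total variation is at most the clock, as in Appendix A.2.

A *stay* of $x$ is a maximal interval of rounds during which $R_t(x)>0$. There are $I$ stays. Every round counted by $\overline M$ is an update, so it lies in a stay of its instance. Charge the first such round in each stay to that stay.

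Now take consecutive counted rounds $t<t'$ that present $x$ in the same stay. If $x$ has another label between them, some presentation of $x$ in $(t,t']$ is counted by $F$, and different pairs give different presentations. Otherwise the clock advances by at least $\rho$ between them, by Lemma 1(ii). Each round lies in at most $w$ stays, so these advances total at most $ws_{T+1}$. This proves the mistake bound.

Finally, let $c=\max_jP_1^j(x)$, and split the appearances of $x$ into maximal runs with one label. Suppose all models give $x$ probability at most $e^{\rho(i-1)}c$ before run $i$, as they do for $i=1$. Competing probabilities at $x$ do not increase during the run, so its targets are at most $e^{\rho i}c$. All models then obey this bound until the next run. Induction on $i$ proves the last assertion. □

## B Limitations

Firstly, our results concern the exact update (1), as does the theory in [8]. They do not cover the Lempel-Ziv surrogate used in the experiments of [8]. The exact update raises only the presented instance, and our bounds accordingly grow with the number of distinct instances.

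Secondly, the constants in Theorem 2 are not optimized. Its lower bound loses a factor $1+h/\rho$ when a single instance has demand that is large compared with the margin.

Third, Theorem 2 is tight class by class. Summing it gives the worst-case total up to the same order for a shared realizable prior, but for general priors the sum may lose a factor $K$.

Finally, repeated label changes on one instance can drive its target to 1 or beyond. Update (1) is then undefined, and Theorem 3 does not apply.
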